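# Two-Sided Error Bounds, Linear in the Noise, for Quantum Subspace Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum subspace diagonalization estimates the least eigenvalue of a large Hermitian matrix from a noisy, nearly singular pair of $n\times n$ matrices. The pair is usually regularized by discarding the eigenvalues of the overlap matrix below a threshold. The available two-sided error bounds for this procedure are sublinear in the noise level $\eta$, and the available linear bounds are one-sided. We prove a two-sided linear bound when the ground state is gapped, the noise is sufficiently small, and the threshold is a suitable multiple of $\eta$. For the real-time Krylov basis with time step $\pi/R$, where $R$ bounds the spectral width, the noise term decreases with $n$. With the gap, the initial overlap $p$, and $\eta$ fixed, the worst-case error at the best threshold is $(1+o(1))R\eta/(np)$ as $n\to\infty$. For the same basis with no gap assumption, the threshold $np/4$ gives error at most $R(4+16\eta)/(np)$ whenever $\eta\le np/16$. For $p\ge0.9$ and $1/\mathrm{poly}(n)\le\eta\le1$, no estimator improves this worst-case guarantee by more than a factor $O(\log^3 n)$.

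## 1. Introduction

Estimating ground-state energies is among the most studied applications of quantum computers. Quantum subspace diagonalization (QSD) [13, 14] divides this task in two. A quantum device measures the projection of the Hamiltonian onto a few nonorthogonal states, and a classical computer solves the resulting generalized eigenvalue problem. That problem is nearly singular, and its entries carry substantial errors, so it must be regularized.

Epperly, Lin, and Nakatsukasa [5] gave the first error analysis of the standard regularization, known as thresholding. Their bound is a fractional power of the noise level, although their experiments suggest linear dependence. Kirby [7] later showed that the estimate cannot lie more than a linear amount *above* the true energy, and left open a matching bound from below. This article supplies that bound. It also shows that the effect of noise diminishes as the Krylov space grows, and that for Krylov spaces a linear noise term survives without a spectral gap.

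**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $[A,B]=AB-BA$. Constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

### 1.1. Quantum subspace diagonalization and thresholding

Let $\widehat H$ be Hermitian, with orthonormal eigenvectors $\psi_0,\dots,\psi_{N-1}$ and eigenvalues
$$E_0\le E_1\le\dots\le E_{N-1}\le E_0+R .$$
We say that $\widehat H$ has *relative gap* $g\in(0,1)$ if $E_1-E_0\ge gR$. A matrix $K\in\mathbb C^{N\times n}$ of trial states defines the pair
$$H=K^*\widehat HK,\qquad S=K^*K .$$
The main example is the *Krylov basis*, whose columns are
$$\varphi_j=e^{\mathrm ij\Delta t\widehat H}\varphi_0,\qquad j=0,\dots,n-1,\qquad \Delta t=\pi/R .\tag{1.1}$$
Here $\varphi_0=\sum_i\gamma_i\psi_i$ is a unit vector. We put $p_i=|\gamma_i|^2$ and call $p=p_0$ the initial overlap. Smaller time steps are covered by increasing $R$. For this basis, degeneracies can be removed by restricting $\widehat H$ to the invariant subspace generated by $\varphi_0$.

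The measured matrices are $\widetilde H=H+\Delta_H$ and $\widetilde S=S+\Delta_S$. The perturbations are Hermitian and otherwise unstructured. We call them *admissible at noise level* $\eta>0$ if
$$\|\Delta_S\|\le\eta,\qquad \|\Delta_H\|+\|\widehat H\|\,\|\Delta_S\|\le R\eta ,\tag{1.2}$$
and we assume this throughout. In particular $\|\Delta_H-E_i\Delta_S\|\le R\eta$ for every $i$. We write
$$M=\Delta_H-E_0\Delta_S .$$

Given a threshold $\epsilon>0$, let $\Pi$ be the spectral projector of $\widetilde S$ for the eigenvalues greater than $\epsilon$. Vectors in its range are called *retained*. Thresholding computes the eigenvalues of $(\widetilde H,\widetilde S)$ restricted to that range and returns the least one,
$$\widetilde E_0=\min_{0\ne c\in\operatorname{range}\Pi}\ \frac{c^*\widetilde Hc}{c^*\widetilde Sc}.$$

### 1.2. Earlier error bounds

The main theorem of [5, Thm. 2.7] bounds the effect of noise on $\widetilde E_0$ by a multiple of $\eta^{1/(1+\alpha)}$. The exponent $\alpha$ comes from an inequality relating $H$ to the eigenvectors of $S$. Only $\alpha=1/2$ is guaranteed, which gives $\eta^{2/3}$. The prefactor grows polynomially with $n$, and the theorem needs gaps both in the thresholded pair and in the spectrum of $S$ at the threshold. Lee, Lee, and Huh [9] combine this theory with estimates of the sampling error.

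Kirby [7, Thm. 4 and Eq. (50)] removed the assumptions on $S$. In our notation, for $R\asymp\|\widehat H\|$, small noise, and $\epsilon\asymp\eta$, his result for the Krylov basis is
$$\widetilde E_0-E_0\le O\Big(\frac Rp\Big[\Big(\frac1g+n\Big)\eta+e^{-\Omega(gn)}\Big]\Big).\tag{1.3}$$
Park et al. [12] prove an analogue for Chebyshev bases. Kirby's lower bound is $\widetilde E_0-E_0\ge-O(R\eta/\epsilon)$ [7, Cor. 1.1], which says little when $\epsilon\asymp\eta$. Balancing his two bounds gives a two-sided error of order $\sqrt\eta$. The missing direction matters in practice, since estimates far below $E_0$ occur in simulations and in hardware data [6].

Other work changes the algorithm. Zhang et al. [16] obtain a variational estimate by adding multiples of the identity to both matrices, and De Vriendt et al. [2] rotate the pair before thresholding it. We study the unmodified procedure.

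### 1.3. Overview and main results

We establish three facts.

1. For any basis and a gapped ground state, the error of thresholding equals an explicit linear function of the noise plus a controlled remainder, provided the threshold lies in a stated window (Theorem 2.4).
2. For the Krylov basis, both the linear term and the remainder become small as $n$ grows (Theorem 3.1).
3. For the Krylov basis, the gap assumption can be dropped at the cost of a term of order $R/(np)$ (Theorem 3.3).

The first two combine as follows. Formal statements are Theorem 3.1, Corollary 3.2, and Proposition 4.2.

**Informal Theorem 1.1.** *Consider the Krylov basis, and suppose that $\widehat H$ has relative gap $g$. If $\eta\le gnp/16$ and $\epsilon=4\eta/g$, then*
$$|\widetilde E_0-E_0|\le O\Big(\frac Rp\Big[\frac{\eta}{gn}+(1+\pi g)^{-n/2}\Big]\Big).$$
*If $g,p,\eta$ are fixed and $n\to\infty$, a suitable threshold gives*
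$$|\widetilde E_0-E_0|\le(1+o(1))\,\frac{R\eta}{np}.$$
*In this limit, on every instance, some admissible perturbation forces an error of at least $R\eta/(np)$ for every threshold.*

The first bound is two-sided, and its noise term is smaller than that of (1.3) by a factor $n+gn^2$. It involves neither $\alpha$ nor a gap in the spectrum of $S$. The threshold exceeds Kirby's by a factor of order $1/g$, and Proposition 4.2 shows that this is necessary.

**Informal Theorem 1.2.** *Consider the Krylov basis, with no assumption on spectral gaps. If $\eta\le np/16$ and $\epsilon=np/4$, then*
$$|\widetilde E_0-E_0|\le\frac{R\,(4+16\eta)}{np}.$$

The formal statement, Theorem 3.3, also covers excited states with sufficient overlap. The Krylov structure is essential here: for general bases without a gap, every threshold can incur an error of order $\sqrt\eta$.

Several ingredients come from earlier work. The Chebyshev filter is that of [5]. Projecting a trial vector onto the retained space and tracking its coefficient norm appears in [5, Thm. 4.2] and [7], and the coefficient norm also governs the analysis in [16]. The linear growth of the leading eigenvalues of $S$ is discussed for Chebyshev bases in [11]. To our knowledge, the new steps are a bound on the coefficients of *all* retained vectors (Proposition 2.3) and the use of a commutator estimate to control truncation (section 3.2).

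Section 2 treats general bases, and section 3 treats the Krylov basis. Section 4 gives a limit theorem for sampling noise and the lower bounds. Section 5 concludes.

## 2. Perturbation Analysis for the Thresholded Problem

In this section $K$ is arbitrary. The range of $\Pi$ can change abruptly with the noise, so we do not compare it with its noise-free counterpart. We instead ask how long a retained vector $c$ can be, because the noise changes the relevant quadratic form by up to $R\eta\|c\|^2$. We shall find that a long retained vector must put weight on excited states. The energy cost of this weight outweighs anything the noise can subtract.

### 2.1. Retained and discarded directions

Let $P=I-\Pi$. The lower bound in part (c) below is a version of [7, Cor. 1.1].

**Lemma 2.1.** *Suppose that $\epsilon\ge4\eta$.*

*(a) We have $-\eta P\preceq\widetilde SP\preceq\epsilon P$ and $\|KP\|^2\le\frac54\epsilon$.*

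*(b) Every retained $c$ satisfies $\epsilon\|c\|^2\le c^*\widetilde Sc$ and $\frac34c^*\widetilde Sc\le\|Kc\|^2\le\frac54c^*\widetilde Sc$.*

*(c) If $\Pi\neq0$, then $-R\eta/\epsilon\le\widetilde E_0-E_0\le\frac32R$.*

*Proof.* Parts (a) and (b) follow from the definition of $\Pi$ and the inequality $\big|\|Kx\|^2-x^*\widetilde Sx\big|\le\eta\|x\|^2$. For (c), write
$$c^*(\widetilde H-E_0\widetilde S)c=(Kc)^*(\widehat H-E_0I)Kc+c^*Mc .$$
The first term lies in $[0,R\|Kc\|^2]$, and the second has modulus at most $R\eta\|c\|^2$. Now apply (b). ∎

### 2.2. How long can a retained vector be?

For the rest of section 2, assume that $\widehat H$ has relative gap $g$. Define
$$w=K^*\psi_0,\qquad W=\|w\|^2,\qquad T=K^*(I-\psi_0\psi_0^*)K,$$
so that $S=ww^*+T$. For the state $Kc$, the number $w^*c$ is the ground-state amplitude and $c^*Tc$ is the weight on excited states. We consider thresholds in the window
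$$4\eta/g\le\epsilon\le W/4 .\tag{2.1}$$
Then $\|\widetilde S\|\ge W-\eta>\epsilon$, so $\Pi\ne0$.

The shortest vector with unit ground-state amplitude is $b_\star=w/W$. Our bounds involve the quantities
$$\mathcal B=\min_{w^*b=1}\big\{\,b^*Tb+\epsilon\|b-b_\star\|^2\,\big\},\qquad \mathcal Q=\frac{\eta^2}{g\epsilon W},\qquad \Xi=\mathcal B+\mathcal Q .\tag{2.2}$$
The term $\mathcal B$ does not involve the noise. It is small when a slight change to $b_\star$ suppresses the excited states. Note that $\|b-b_\star\|^2=\|b\|^2-1/W$ whenever $w^*b=1$.

Fix a minimizer $b$ in (2.2), and put $\ell=b^*Tb$ and $d=b-b_\star$. Thus $\mathcal B=\ell+\epsilon\|d\|^2$. We first show that little of $b$ is discarded.

**Proposition 2.2.** *Under (2.1), $\|KPb\|^2\le\frac54\epsilon\|Pb\|^2\le3\Xi$.*

*Proof.* The first inequality is Lemma 2.1(a). For the second, $w^*b=1$ gives
$$w=Sb-Tb=\widetilde Sb-\Delta_Sb-Tb .$$
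Lemma 2.1(a) yields $\|P\widetilde Sb\|\le\epsilon\|Pb\|$. Since $T\preceq S$, it also yields $\|PTb\|\le\|PT^{1/2}\|\sqrt\ell\le\frac{\sqrt5}2\sqrt{\epsilon\ell}$. Using $b=d+w/W$ and $\|b\|\le\|d\|+W^{-1/2}$, we obtain
$$\|Pb\|\le\|d\|+\frac1W\Big(\epsilon\|Pb\|+\eta\|d\|+\frac{\eta}{\sqrt W}+\frac{\sqrt5}2\sqrt{\epsilon\ell}\Big).$$
Multiply by $\sqrt\epsilon$, and use $\epsilon/W\le\frac14$, $\eta/W\le\frac1{16}$, and $\eta/\sqrt{\epsilon W}\le\sqrt{\mathcal Q}$. The result is
$$\tfrac34\sqrt\epsilon\,\|Pb\|\le\tfrac{17}{16}\sqrt\epsilon\,\|d\|+\tfrac{\sqrt5}8\sqrt\ell+\tfrac14\sqrt{\mathcal Q}\le\sqrt{\tfrac{325}{256}\,\Xi},$$
where the last step is the Cauchy–Schwarz inequality. Hence $\frac54\epsilon\|Pb\|^2\le\frac54\cdot\frac{325}{144}\Xi\le3\Xi$. ∎

The next result is the key estimate.

**Proposition 2.3.** *Assume (2.1), and let $c$ be retained. Put $a=w^*c$, $t=c^*Tc$, and $z=c-ab_\star$. Then*
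$$\epsilon\|z\|^2\le2t+40\,\Xi\,|a|^2 .$$

*Proof.* Let $r=c-ab$. Then $w^*r=0$ and $Pr=-aPb$. Splitting $r=\Pi r+Pr$ and using Lemma 2.1, we get
$$\epsilon\|r\|^2-(\epsilon+\eta)\|Pr\|^2\le r^*\widetilde Sr\le r^*Tr+\eta\|r\|^2 .$$
Proposition 2.2 and $\eta\le\epsilon/4$ therefore give
$$\tfrac34\epsilon\|r\|^2\le r^*Tr+3\Xi|a|^2 .$$
We also have $(r^*Tr)^{1/2}\le\sqrt t+|a|\sqrt\ell$ and $z=r+ad$. Consequently,
$$\sqrt\epsilon\,\|z\|\le\tfrac2{\sqrt3}\sqrt t+\Big(\tfrac2{\sqrt3}\sqrt\ell+\sqrt\epsilon\,\|d\|+2\sqrt\Xi\Big)|a|\le\tfrac2{\sqrt3}\sqrt t+3.6\sqrt\Xi\,|a|,$$
because $\frac2{\sqrt3}\sqrt\ell+\sqrt\epsilon\|d\|\le\sqrt{7\mathcal B/3}$. Square both sides and apply $(x+y)^2\le\frac32x^2+3y^2$. ∎

### 2.3. Main result

**Theorem 2.4.** *Suppose that $\widehat H$ has relative gap $g$ and that the threshold satisfies (2.1). Let $\nu=w^*Mw/W^2$, so that $|\nu|\le R\eta/W$. Then*
$$-32R\,(g\mathcal B+\mathcal Q)\ \le\ \widetilde E_0-E_0-\nu\ \le\ 72R\,(\mathcal B+\mathcal Q).\tag{2.3}$$
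*Moreover, any vector $\widetilde c$ attaining $\widetilde E_0$ satisfies $\sin^2\angle(K\widetilde c,\psi_0)\le1000\,(\mathcal B+\mathcal Q)/g$.*

*Proof.* Replace $\widehat H$ by $(\widehat H-E_0I)/R$ and $\Delta_H$ by $M/R$. The computed eigenvalues undergo the same affine map, so we may take $E_0=0$ and $R=1$. Then
$$\widetilde H=H+M,\qquad \|M\|\le\eta,\qquad gT\preceq H\preceq T,\qquad |\nu|\le\eta/W\le g/16 .$$
For retained $c$, define $F(c)=c^*(\widetilde H-\nu\widetilde S)c$. Then $\widetilde E_0-\nu$ is the minimum of $F(c)/c^*\widetilde Sc$.

Take $a,t,z$ as in Proposition 2.3. Since $z\perp w$, we have $\|c\|^2=|a|^2/W+\|z\|^2$. Furthermore,
$$c^*Mc=\nu|a|^2+2\operatorname{Re}(\bar a\,b_\star^*Mz)+z^*Mz,\qquad c^*\widetilde Sc=|a|^2+t+c^*\Delta_Sc .$$
The two terms $\nu|a|^2$ cancel in $F(c)$, which leaves
$$|F(c)-c^*Hc|\le|\nu|t+\frac{2\eta|a|\|z\|}{\sqrt W}+(1+|\nu|)\eta\|z\|^2+\frac{|\nu|\eta}{W}|a|^2 .$$
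We bound the last three terms using (2.1):
$$\frac{2\eta|a|\|z\|}{\sqrt W}\le\frac{g\epsilon}8\|z\|^2+8\mathcal Q|a|^2,\qquad(1+|\nu|)\eta\le\frac{17}{64}g\epsilon,\qquad\frac{|\nu|\eta}W\le\frac{\mathcal Q}4 .$$
Proposition 2.3 now gives
$$|F(c)-c^*Hc|\le\tfrac1{16}gt+\tfrac25g\epsilon\|z\|^2+9\mathcal Q|a|^2\le\tfrac78gt+25(g\mathcal B+\mathcal Q)|a|^2 .$$
Since $gt\le c^*Hc\le t$, every retained $c$ satisfies
$$\tfrac18gt-25(g\mathcal B+\mathcal Q)|a|^2\ \le\ F(c)\ \le\ 2t+25\,\Xi\,|a|^2 .\tag{2.4}$$

*Lower bound.* Combine the left side of (2.4) with $|a|^2\le\|Kc\|^2\le\frac54c^*\widetilde Sc$.

*Upper bound.* If $\Xi>1/40$, Lemma 2.1(c) gives $\widetilde E_0-\nu\le\frac32+\frac1{16}<72\,\Xi$. Otherwise take $c=\Pi b$. By Proposition 2.2 and $\|Kb\|\ge|w^*b|=1$,
$$t\le\big(\sqrt\ell+\sqrt{3\Xi}\big)^2\le8\Xi,\qquad\|Kc\|^2\ge\big(1-\sqrt{3\Xi}\big)^2\ge\tfrac12 .$$
The right side of (2.4) then yields $F(c)\le57\,\Xi\,\|Kc\|^2\le72\,\Xi\,c^*\widetilde Sc$.

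*Eigenvector.* For $c=\widetilde c$, the upper bound and Lemma 2.1(b) give $F(c)\le96\,\Xi\|Kc\|^2$. By (2.4), $\frac18gt\le121\,\Xi\|Kc\|^2$. The squared sine in the statement equals $t/\|Kc\|^2$. ∎

The theorem applies to any Hermitian pair $(H,S)$ with $S$ positive definite, by taking $K=S^{1/2}$ and $\widehat H=S^{-1/2}HS^{-1/2}$.

**Corollary 2.5.** *Suppose that such a pair has relative gap $g$. Let $Hc_0=E_0Sc_0$ with $c_0^*Sc_0=1$. If $16\eta\|c_0\|^2\le g$ and $\epsilon=4\eta/g$, then*
$$-128\,R\eta\|c_0\|^2\ \le\ \widetilde E_0-E_0\ \le\ 288\,\frac{R\eta\|c_0\|^2}{g}.$$

*Proof.* Here $w=Sc_0$, so $w^*c_0=1$ and $W\ge\|c_0\|^{-2}$. Thus (2.1) holds. Since $Tc_0=0$, we have $\mathcal B\le\epsilon(\|c_0\|^2-1/W)$. Substitute this, $\mathcal Q=\eta/(4W)$, and $|\nu|\le R\eta/W$ into (2.3). On each side, the terms containing $1/W$ have a favorable total sign and may be dropped. ∎

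The zero perturbation is admissible, so the same bounds hold for the noise-free thresholded eigenvalue. The two eigenvalues therefore differ by $O(R\eta\|c_0\|^2/g)$. This difference is the subject of [5, Thm. 2.7]. Our hypotheses concern the gap and conditioning of the original pair, whereas that theorem uses those of the thresholded pair.

## 3. Analysis of the Unitary Krylov Basis with Thresholding

We now take $K$ to be the Krylov basis (1.1). Its structure helps in two ways: $W=np$ grows with $n$, and $KK^*$ nearly commutes with $\widehat H$. Let
$$u=n^{-1/2}\big(e^{-\mathrm ij\Delta tE_0}\big)_{j=0}^{n-1}.$$
Then $w=\bar\gamma_0\sqrt n\,u$, and the linear term of Theorem 2.4 is $\nu=u^*Mu/(np)$.

**Theorem 3.1.** *Suppose that $\widehat H$ has relative gap $g$ and that $4\eta/g\le\epsilon\le np/4$. For every integer $k$ with $0\le2k<n$,*
$$\left|\widetilde E_0-E_0-\frac{u^*Mu}{np}\right|\le\frac{72R}{p}\left[4(1+\pi g)^{-2k}+\frac{2k\,\epsilon}{n(n-2k)}+\frac{\eta^2}{g\epsilon n}\right].\tag{3.1}$$

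The integer $k$ belongs only to the analysis. Taking $\epsilon=4\eta/g$ and $k=\lfloor n/4\rfloor$ gives the first bound of Informal Theorem 1.1. When $n$ is large, a smaller $k$ and a larger threshold make the remainder negligible.

**Corollary 3.2.** *Suppose that $\widehat H$ has relative gap $g$, and let $\Lambda=\log(e+n^2/\eta)$. Assume $n\ge16\Lambda/g^2$ and $\eta\le p\sqrt{n\Lambda}/4$. With $\epsilon=\eta\sqrt{n/\Lambda}$,*
$$|\widetilde E_0-E_0|\le\frac{R\eta}{np}\left(1+\frac{432}{g}\sqrt{\frac\Lambda n}\right).$$

The next theorem uses no gap.

**Theorem 3.3.** *Suppose that $\epsilon\ge4\eta$. For every $i$ with $np_i\ge4\epsilon$, the thresholded pair has an eigenvalue $\widetilde E$ with*
$$|\widetilde E-E_i|\le\frac{4R}{np_i}+\frac{8R\eta}{\sqrt{\epsilon\,np_i}} .\tag{3.2}$$
*If $np\ge4\epsilon$, its least eigenvalue satisfies*
$$-\frac{R\eta}\epsilon\le\widetilde E_0-E_0\le4R\left(\frac1{np}+\frac\eta\epsilon\right).\tag{3.3}$$

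Informal Theorem 1.2 is the case $\epsilon=np/4$. If only a lower bound on $p$ is known, it may be used in place of $p$.

*Remark 3.4.* The bound (3.2) does not assert that every computed interior eigenvalue is close to an eigenvalue of $\widehat H$. Also, the term $R/(np)$ is most useful for moderate overlap. For very small $p$, Kirby's gap-free upper bound [7, Thm. 4] can be better, because the $n$ that it requires depends only logarithmically on $p$.

### 3.1. Proof of Theorem 3.1 and Corollary 3.2

We use the following filter.

**Fact 3.5** ([5, Lem. 3.3 and Prop. 3.4])**.** *For $0<g<1$ and $k\ge0$, there is a trigonometric polynomial $f$ of degree at most $k$ such that $f(0)=1$, $|f|\le1$ everywhere, and $|f(\theta)|\le2(1+\pi g)^{-k}$ for $\pi g\le|\theta|\le\pi$.*

We spend $2k$ time steps on this filter and average over the remaining ones. The averaging brings the coefficient vector close to $b_\star$.

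*Proof of Theorem 3.1.* Define $q_0,\dots,q_{n-1}$ by
$$q(\theta)=\sum_{j=0}^{n-1}q_je^{\mathrm ij\theta}=e^{\mathrm ik\theta}f(\theta)\cdot\frac1{n-2k}\sum_{j=0}^{n-2k-1}e^{\mathrm ij\theta}.$$
Then $q(0)=1$ and $|q|\le|f|$. Since $|f|\le1$, Parseval's identity gives $\sum_j|q_j|^2\le1/(n-2k)$.

Set $b_j=\gamma_0^{-1}q_je^{-\mathrm ij\Delta tE_0}$ and $\theta_i=(E_i-E_0)\Delta t$. Then
$$Kb=\gamma_0^{-1}\sum_i\gamma_i\,q(\theta_i)\,\psi_i ,$$
so $w^*b=1$. For $i\ge1$ we have $\theta_i\in[\pi g,\pi]$. Therefore
$$b^*Tb\le\frac4p(1+\pi g)^{-2k},\qquad\|b-b_\star\|^2=\|b\|^2-\frac1{np}\le\frac1p\cdot\frac{2k}{n(n-2k)}.$$
These inequalities bound $\mathcal B$. Theorem 2.4 with $W=np$ completes the proof. ∎

*Proof of Corollary 3.2.* The hypotheses give $4\eta/g\le\epsilon\le np/4$ and $n\ge16$. Take $k=\lceil\Lambda/(2g)\rceil$, so that
$$\Lambda/g\le2k\le3\Lambda/g\le3n/16 .$$
Because $1+\pi g\ge e^g$, the first term in brackets in (3.1) is at most $4e^{-\Lambda}\le4\eta/n^2$. Put $\delta=\frac{\eta}{gn}\sqrt{\Lambda/n}$. The three terms in brackets are then at most $\delta$, $4\delta$, and $\delta$, respectively. Finally, $|u^*Mu|\le R\eta$. ∎

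### 3.2. Proof of Theorem 3.3

Let $G=KK^*$. Its eigenvalues can be as large as $n$, but its commutator with $\widehat H$ is bounded independently of $n$. This property passes to Lipschitz functions of $G$, including a ramp that vanishes on the small eigenvalues. The inequality used for the transfer is classical [8], and we include its short proof.

**Lemma 3.6.** *If $f:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $\|[\widehat H,f(G)]\|_{\rm F}\le R$.*

*Proof.* Put $\theta=(E_i-E_l)\Delta t\in[-\pi,\pi]$. Then
$$\psi_i^*[\widehat H,G]\psi_l=\frac{R\theta}{\pi}\,\gamma_i\bar\gamma_l\sum_{j=0}^{n-1}e^{\mathrm ij\theta}.$$
For $\theta\ne0$, the sum has modulus at most $1/|\sin(\theta/2)|\le\pi/|\theta|$. Each entry is therefore at most $R|\gamma_i||\gamma_l|$ in modulus, and $\|[\widehat H,G]\|_{\rm F}\le R$.

Now pass to an eigenbasis of $G$, with eigenvalues $\lambda_i$. The entries of $[\widehat H,G]$ are $\widehat H_{il}(\lambda_l-\lambda_i)$, and those of $[\widehat H,f(G)]$ are $\widehat H_{il}(f(\lambda_l)-f(\lambda_i))$. The latter are no larger in modulus. ∎

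We also need the Davis–Kahan theorem in the following form.

**Fact 3.7** ([1, Thm. VII.3.1])**.** *Let $A$ and $B$ be Hermitian, and let $\delta>0$. If $P_A$ is the spectral projector of $A$ for $[x+\delta,\infty)$ and $P_B$ is that of $B$ for $(-\infty,x]$, then $\|P_BP_A\|\le\|A-B\|/\delta$.*

*Proof of Theorem 3.3.* Fix $i$, and write $W=np_i=\psi_i^*G\psi_i$. Our hypotheses are $4\eta\le\epsilon\le W/4$.

*Step 1: an approximate eigenvector.* Let $f(x)=\max(x-W/2,0)$ and $y=f(G)\psi_i$. Since $f(x)\ge x-W/2$ and $(\widehat H-E_iI)y=[\widehat H,f(G)]\psi_i$, Lemma 3.6 gives
$$\|y\|\ge\psi_i^*f(G)\psi_i\ge W/2,\qquad\|(\widehat H-E_iI)y\|\le R .$$
Put $h(x)=f(x)/x$ for $x>0$, and $h(0)=0$. Then $y=Kc$ with $c=h(S)K^*\psi_i$. As $0\le h\le1$, we have $\|c\|\le\sqrt W$. Moreover, $c$ lies in the spectral subspace of $S$ for $[W/2,\infty)$.

*Step 2: projection onto the retained space.* Fact 3.7 and Lemma 2.1(a) give
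$$\|Pc\|\le\frac{\eta\|c\|}{W/2-\epsilon}\le\frac{4\eta}{\sqrt W},\qquad\|KPc\|\le\sqrt5\,\eta .$$
Let $c'=\Pi c$. Since $\eta\le W/16$, we have $\|Kc'\|\ge0.36W$. Lemma 2.1(b) and the triangle inequality then yield
$$(c'^*\widetilde Sc')^{1/2}\ge0.32W,\qquad\|(\widehat H-E_iI)Kc'\|\le R(1+\sqrt5\,\eta).$$

*Step 3: a residual bound.* Let the columns of $X$ form a basis of $\operatorname{range}\Pi$ with $X^*\widetilde SX=I$. The computed eigenvalues are those of the Hermitian matrix $X^*\widetilde HX$. By Lemma 2.1(b), $\|X\|\le\epsilon^{-1/2}$ and $\|KX\|\le\sqrt5/2$.

Write $c'=Xx$, so that $\|x\|\ge0.32W$. Then
$$(X^*\widetilde HX-E_iI)x=(KX)^*(\widehat H-E_iI)Kc'+X^*(\Delta_H-E_i\Delta_S)c' .$$
Using $\|c'\|\le\sqrt W$ and $\sqrt{W/\epsilon}\ge2$, the norm of this vector is at most
$$R\Big(\tfrac{\sqrt5}2+\tfrac52\eta+\eta\sqrt{W/\epsilon}\Big)\le R\Big(\tfrac{\sqrt5}2+\tfrac94\eta\sqrt{W/\epsilon}\Big).$$
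Some eigenvalue of $X^*\widetilde HX$ lies within this quantity divided by $\|x\|$ of $E_i$. This proves (3.2).

For (3.3), take $i=0$ and use $\widetilde E_0\le\widetilde E$ and $\sqrt{\epsilon np}\ge2\epsilon$. The lower bound is Lemma 2.1(c). ∎

## 4. Additional Results and Discussion

### 4.1. Sampling noise

Consider the following version of the noise model in [5, §5]. The matrices $\Delta_H$ and $\Delta_S$ are Hermitian Toeplitz, and all entries of their first rows are independent centered Gaussians. The diagonal entries are real, and the others are circularly symmetric complex. The variances are $\sigma_H^2$ and $\sigma_S^2$, independently of $n$.

In this model $\eta$ grows with $n$, so the bounds of section 1.2 eventually become uninformative. Nevertheless, thresholding converges.

**Theorem 4.1.** *Fix $\widehat H$, $R$, $\varphi_0$, $\sigma_H$, and $\sigma_S$, with relative gap $g$ and $p>0$. For the Krylov basis with $\epsilon=np/4$, as $n\to\infty$,*
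$$\sqrt n\,(\widetilde E_0-E_0)\ \longrightarrow\ \mathcal N\Big(0,\ \frac{2(\sigma_H^2+E_0^2\sigma_S^2)}{3p^2}\Big)\quad\text{in distribution.}$$

*Proof.* Each perturbation has the form $Y=\sum_l\xi_lA_l$, with $2n-1$ independent standard Gaussians $\xi_l$ and Hermitian matrices $A_l$ of norm $O(1)$. Such a series satisfies $\Pr(\|Y\|\ge x)\le2n\,e^{-x^2/2v}$, where $v=\|\sum_lA_l^2\|=O(n)$ [15, Thm. 4.6.1]. Hence (1.2) holds with $\eta=O(\sqrt{n\log n})$, with probability tending to one.

On this event, Theorem 3.1 applies for large $n$. With $k=\lceil(\log n)/g\rceil$, the right side of (3.1) is $O((\log n)/n)$.

Let $m_0,\dots,m_{n-1}$ be the first row of $M$. Then
$$u^*Mu=m_0+2\operatorname{Re}\sum_{l=1}^{n-1}\Big(1-\frac ln\Big)m_le^{-\mathrm il\Delta tE_0}.$$
This is a centered Gaussian with variance $(\sigma_H^2+E_0^2\sigma_S^2)(2n/3+O(1))$, and the result follows. ∎

For a fixed positive definite pair and vanishing noise, first-order expansions are classical, and Mohammadipour and Li [10] use them to allocate measurements. Here the noise per entry stays fixed, and no lower bound on the eigenvalues of $S$ is assumed.

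### 4.2. Limits of thresholding

The next result tests three features of our bounds: the leading constant, the size of the threshold, and the factor $1/g$ in Corollary 2.5. In each example $\Delta_S=0$, and we consider only thresholds that retain some vector.

**Proposition 4.2.**

*(a) For every instance with relative gap $g$ and $W>0$, the perturbation $\Delta_H=R\eta I$ gives $\widetilde E_0-E_0\ge R\min(g,\eta/W)$ for every threshold. For the Krylov basis, $W=np$.*

*(b) Suppose that $ng$ is an even integer and $\eta\le gn$. There are a Krylov instance with relative gap $g$ and $p\ge\frac12$, and an admissible perturbation, such that every $\epsilon<\eta/(2g)$ gives $\widetilde E_0\le E_0-gR$.*

*(c) Suppose that $\eta<2g$. There are a $3\times3$ pair with $S$ positive definite, $R=1$, relative gap $g$, and $\|c_0\|^2\le2$, and an admissible perturbation, such that every threshold gives $|\widetilde E_0-E_0|\ge\min(g,\eta/(2g))$.*

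*Proof.* (a) With $a=w^*c$ and $t=c^*Tc$, we have $\|c\|^2\ge|a|^2/W$. Therefore
$$\frac{c^*(\widetilde H-E_0S)c}{c^*Sc}\ge R\,\frac{gt+\eta|a|^2/W}{t+|a|^2}\ge R\min(g,\eta/W).$$

For the other two parts, put $s=\eta/(2g)$.

(b) Take $\widehat H=\operatorname{diag}(0,gR)$, $p_1=s/n$, and $\Delta_H=-R\eta I$. Since $\sum_{j<n}e^{\mathrm ij\pi g}=0$, the vectors $K^*\psi_0$ and $K^*\psi_1$ are orthogonal. Thus $K^*\psi_1$ is an eigenvector of $S$ with eigenvalue $s$. It is retained when $\epsilon<s$, and its Rayleigh quotient is $gR-R\eta/s=-gR$.

(c) Take
$$S=\operatorname{diag}(1,s,s),\qquad K=S^{1/2},\qquad\widehat H=vv^*+g\,e_3e_3^*,\qquad\Delta_H=-\eta\,e_3e_3^*,$$
where $v=(\sqrt s,-\sqrt{1-s},0)^\top$. Then $E_0=0$ and $c_0=(\sqrt{1-s},1,0)^\top$. If $\epsilon<s$, the vector $e_3$ is retained, and $\widetilde E_0\le g-\eta/s=-g$. If $s\le\epsilon<1$, only the span of $e_1$ is retained, and $\widetilde E_0=s$. ∎

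Part (c) shows that the factor $1/g$ in Corollary 2.5 is necessary when $\eta\le2g^2$. With $g=\sqrt\eta$, it also shows that a gap-free bound for general bases cannot be better than order $\sqrt\eta$.

Part (a) is a statement about thresholding, and other algorithms can do better on gapped problems. For example, under separation assumptions, ESPRIT attains the rate $n^{-3/2}$ up to logarithms at a fixed noise level per entry [3].

### 4.3. A lower bound for all estimators without a gap

Without a gap, the term $R/n$ in Theorem 3.3 is nearly unavoidable for any method. The proof uses moment matching by divided differences, a standard device in super-resolution lower bounds (cf. [4]).

**Theorem 4.3.** *Let $0<\eta\le1$ and $m=\lceil\log_2(3n/\eta)\rceil$, and assume $m\le n$. For every estimator of $E_0$ from $(\widetilde H,\widetilde S)$, there are a Krylov instance with $p\ge0.9$ and spectrum in $[0,R]$, and an admissible perturbation, on which the error is at least $R/(4\pi nm^3)$.*

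*Proof.* Put $h=R/(2\pi nm^3)$ and $x_j=j^4h\in[0,R]$ for $0\le j\le m$. The divided difference at these nodes is
$$\phi[x_0,\dots,x_m]=\sum_j\omega_j\phi(x_j),\qquad\omega_j=\prod_{i\ne j}(x_j-x_i)^{-1}.$$
The weights alternate in sign and sum to zero. Hence
$$Z:=\sum_{j\text{ even}}|\omega_j|=\sum_{j\text{ odd}}|\omega_j| .$$
Form one instance from the even nodes and another from the odd nodes, giving the eigenvalue $x_j$ the weight $|\omega_j|/Z$ in the initial state. Their ground-state energies are $0$ and $h$.

We first check the overlaps. For $1\le j\le m$,
$$\frac{|\omega_j|}{|\omega_0|}=\prod_{\substack{1\le i\le m\\i\ne j}}\Big|1-\frac{j^4}{i^4}\Big|^{-1}\le\prod_{\substack{i\ge1\\i\ne j}}\Big|1-\frac{j^4}{i^4}\Big|^{-1}=\frac{4\pi j}{\sinh\pi j},$$
by the product formulas for $\sin$ and $\sinh$. Summing over even $j$ gives $Z\le1.1|\omega_0|$. The finite product also shows that $|\omega_1|\ge|\omega_0|$. Both overlaps are therefore at least $0.9$.

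Next we compare the data. The entries of $S$ and $H$ are the weighted averages of $\phi(x)=e^{\mathrm itx}$ and $\phi(x)=xe^{\mathrm itx}$, respectively, with $|t|\le\tau:=\pi n/R$. On $[0,R]$, their $m$th derivatives are bounded by $\tau^m$ and $2R\tau^m$. By the Hermite–Genocchi formula and $Z\ge|\omega_0|=h^{-m}(m!)^{-4}$, corresponding entries of the two instances differ by
$$\frac{|\phi[x_0,\dots,x_m]|}{Z}\le\frac{\max|\phi^{(m)}|}{m!\,|\omega_0|}\le(m^3h)^m\max|\phi^{(m)}| .$$
Since $m^3h\tau=\frac12$, the two matrices $S$ differ in norm by at most $n2^{-m}\le\eta/3$. Likewise, the two matrices $H$ differ by at most $2R\eta/3$.

The exact pair of one instance is thus an admissible perturbation of the other. Given that pair, any estimator errs by at least $h/2$ on one of the two instances. ∎

Suppose that $p\ge0.9$ and $n^{-C}\le\eta\le1$ for a fixed $C$, and that $n$ is large. Theorem 3.3 with $\epsilon=0.9n/4$ gives error $O(R/n)$, and Theorem 4.3 gives the lower bound $\Omega(R/(n\log^3n))$. On this class, thresholded QSD is minimax optimal up to a factor $O(\log^3n)$.

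## 5. Conclusions

We have given two explanations for the accuracy of thresholding under noise.

1. When the ground state is gapped and the threshold satisfies (2.1), the energy cost of excited states prevents false low eigenvalues. At a threshold of order $\eta/g$, the noise term is linear on both sides (Theorem 2.4 and Corollary 2.5). For the Krylov basis it decreases with $n$ (Theorem 3.1).
2. For the Krylov basis, the matrix $KK^*$ nearly commutes with $\widehat H$. A threshold as large as $np/4$ can therefore be used without any gap (Theorem 3.3).

Some questions remain. Corollary 3.2 requires $n$ of order at least $g^{-2}\Lambda$, while exponential convergence begins at $n$ of order $1/g$. We have not shown that the stronger requirement is necessary. We also do not know whether the factor $1/p$ in the first term of (3.3) can be improved. Our absolute constants are not optimized, and the thresholds require an upper bound on $\eta$ together with a lower bound on $g$ or $p$. A data-driven threshold with the same guarantees would be valuable.
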